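\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Exact Asymptotic Cost of Differential Privacy in Collaborative Convex Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner trains a model on $n$ records held by several data owners, each of whom requires pure differential privacy. We determine the least possible excess training cost, including its leading constant, for every twice continuously differentiable convex model with bounded records, all data distributions with a non-degenerate optimum, and all privacy budgets. The answer is $(C+o(1))/n^2$, where $C$ is the cost of answering one gradient query per owner with the best additive noise. No interactive protocol does better, even if it knows the distributions, and one algorithm that does not know them comes arbitrarily close. We also prove finite-sample bounds. For $L$-strongly convex costs in dimension $p$, with gradients of $\ell_1$-norm at most $\Xi$ and small budgets $\epsilon_\ell$, they identify the minimax excess cost as $(4+o(1))\,p\,\Xi^2\sum_\ell\epsilon_\ell^{-2}/(Ln^2)$. The condition number enters only the required sample size, and does so almost linearly.
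\end{abstract}

\section{Introduction}
\subsection{Motivation and Contributions}
Banks or hospitals that consider training a machine learning (ML) model together need to know beforehand how much accuracy their privacy requirements will cost. Wu, Farokhi, Smith, and Kaafar~\cite{wu} studied this question for $N$ data owners who answer the queries of an untrusted learner under differential privacy (DP), with budgets $\epsilon_1,\dots,\epsilon_N$. For a smooth $L$-strongly convex fitness cost and gradients bounded by $\Xi$ in $\ell_1$-norm, their main theorem~\cite[Theorem~2]{wu} bounds the excess fitness by
\begin{equation}\label{eq:wu}
\frac{8\rho\,\Xi^2}{Ln^2}\,\cE,\qquad \cE:=\sum_{\ell=1}^N\epsilon_\ell^{-2},
\end{equation}
plus an arbitrarily small term, where $\rho$ is a step-size parameter. They leave open whether other algorithms can do better.

Later work has found worst-case rates for private learning up to constant or logarithmic factors. Such rates do not settle the forecasting question. They describe the hardest model in a class, and their unspecified factors can exceed the gain from adding a partner. Here we compute the optimal value itself, for the model and the data distributions at hand. The contributions are as follows:
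\begin{itemize}
\item We prove that the optimal expected excess fitness is $(C+o(1))/n^2$ with
\[
C=\frac12\sum_{\ell=1}^N V(H_\circ^{-1},S_\ell,\epsilon_\ell);
\]
see Theorem~\ref{thm:main}. Here $H_\circ$ is the Hessian at the optimum, $S_\ell$ is the set of differences between the gradients of two possible records of owner $\ell$, and $V(A,S,\epsilon)$ is the infimum of $\E\, w^\top Aw$ over noises $w$ that hide the shifts in $S$ with budget $\epsilon$. The lower bound holds for each fixed choice of distributions and against all interactive protocols. To our knowledge, the result is new even for $N=1$, the case of a trusted curator.
\item We give a version of the upper bound for individual datasets, with no sampling assumption; see Theorem~\ref{thm:data}.
\item We prove finite-sample upper and lower bounds with the same leading constant; see Theorems~\ref{thm:upper} and~\ref{thm:lower}. For small budgets, the best possible value in place of $\rho$ in~\eqref{eq:wu} is $p/2$, where $p$ is the number of parameters. The upper bound needs only the Polyak--\L{}ojasiewicz (PL) inequality in place of strong convexity.
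\item We show that, for large budgets and fixed $p$, the optimal dependence on the budget is $e^{-2\epsilon_\ell/(p+2)}$ instead of $\epsilon_\ell^{-2}$; see Corollary~\ref{cor:minimax} and Proposition~\ref{prop:V}.
\end{itemize}
All these results require the fitness cost to be smooth for every possible dataset. Proposition~\ref{prop:kink} shows that smoothness on the observed dataset alone is not enough for the sharp constant.

\subsection{Related Work}
\textbf{Rates for Private Learning.}
With a trusted curator, objective perturbation~\cite{cms} adds one noise vector to the gradient of the cost. Worst-case rates are known up to constant or logarithmic factors~\cite{bst,ald,lowy26}. Without a trusted server, rates that are optimal up to logarithms are known under approximate DP~\cite{lr,gao} and, for M-estimation, under Gaussian DP~\cite{auddy}. Accelerated methods with Laplace noise are analyzed in~\cite{kuru}. These works do not identify the optimal constant.

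\textbf{Sharp Constants and Instance Optimality.}
Geometric noise is optimal for a count~\cite{grs}, and staircase noise for a scalar query~\cite{gv}; see~\cite{gkov,khp} for vector queries. Closest to our results are the sharp minimax constant for a scalar mean in~\cite{ksw} and the sharp local minimax bounds for means, variances, and covariances in~\cite{takakura}. Both concern one curator and specific statistics. Noise adapted to the exact set of possible shifts appears in~\cite{as,ksw}. Near instance optimality is developed in~\cite{ad}, and limit laws for the exponential mechanism in M-estimation are derived in~\cite{cca}.

\textbf{Techniques.}
Our first algorithm uses the classical one-step Newton correction~\cite[Section~5.7]{vdv}, after a pilot run whose budgets grow over the iterations as in~\cite{kuru}. Our second algorithm queries gradient differences~\cite{spider} along a binary tree, as in~\cite{afkt,arora}. Private gradient differences under the PL inequality were studied in~\cite{menart}, where the error bound carries a factor of the condition number. The fact that independent inputs stay independent given a transcript is standard, and was applied to DP in~\cite{mcgregor}. We add two arguments that make the constants meet. First, the limiting error of any accurate protocol splits into one admissible noise per owner (Appendix~\ref{app:converse}). Second, the cost of optimal noise is continuous in the budget and in the set of shifts, however irregular that set is (Appendix~\ref{app:noise}).

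\subsection{Paper Organization}
Section~\ref{sec:alg} presents the model and two algorithms. Section~\ref{sec:perf} states the performance guarantees, and Section~\ref{sec:eval} evaluates the constants. Section~\ref{sec:concl} discusses limitations. Proofs are in the appendices.

\section{Training on Distributed Private Data with One Accurate Gradient Query}\label{sec:alg}
\subsection{Setup}
Owner $\ell\in\{1,\dots,N\}$ holds a list $\cD_\ell$ of $n_\ell$ records from a space $\cZ$, and $n=\sum_\ell n_\ell$. Each individual contributes one record to one owner. Given a regularizer $g_1$ and a loss $g_2$, put $h(\theta;z):=g_1(\theta)+g_2(\theta;z)$ for $\theta\in\R^p$. The fitness cost and the excess fitness are
\[
f(\theta):=\frac1n\sum_{\ell=1}^N\sum_{z\in\cD_\ell}h(\theta;z),\qquad \Delta(\theta):=f(\theta)-\inf f.
\]
We write $\theta^*$ for a minimizer of $f$, $\|\cdot\|$ for the Euclidean or operator norm, $\|w\|_A^2:=w^\top Aw$, and $B_1$ for the unit $\ell_1$-ball. The Euclidean projection onto a set $\Theta$ is $\Pi_\Theta$.

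\begin{definition}[Private Protocol]
A protocol is a finite sequence of messages among the owners and the learner, ending with the learner's model $\hat\theta$. The earlier messages determine who speaks next. Each message is a Borel function of the earlier messages and of the sender's own data and independent randomness. The protocol is \emph{private} if, for each $\ell$, changing one record of owner $\ell$ changes the probability of any event concerning the transcript $\cT$ of all messages by a factor of at most $e^{\epsilon_\ell}$.
\end{definition}

This is the model of~\cite{wu}, with arbitrary queries and responses allowed. For $\cZ'\subseteq\cZ$, let
\[
S(\theta,\cZ'):=\{\nabla h(\theta;z)-\nabla h(\theta;z'):z,z'\in\cZ'\}.
\]

\begin{definition}[Admissible Noise]
Let $S=-S\subset\R^p$ be nonempty and bounded, and let $\epsilon>0$. A probability law $\nu$ on $\R^p$ is \emph{$(S,\epsilon)$-admissible} if $\nu(B)\le e^\epsilon\nu(B+t)$ for all Borel sets $B$ and all $t\in S$. For $A\succ0$, define
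\[
V(A,S,\epsilon):=\inf\Big\{\int\|w\|_A^2\,d\nu(w):\ \nu\text{ is $(S,\epsilon)$-admissible}\Big\}.
\]
\end{definition}

Adding such noise to a query is $\epsilon$-DP whenever a change of one record moves the query by an element of $S$. The law $\Lap(b)$, with independent Laplace coordinates of scale $b$, is $(rB_1,r/b)$-admissible and has covariance $2b^2I$. In particular, $V$ is finite.

We use one assumption for each algorithm.

\begin{assumption}\label{as:C2}
The space $\cZ$ is compact and metric. The function $h$ is bounded below and convex in $\theta$, and $h$, $\nabla h$, and $\nabla^2h$ are jointly continuous in $(\theta,z)$.
\end{assumption}

Assumption~\ref{as:C2} covers linear and logistic regression on bounded records, with or without a quadratic regularizer. Features may be continuous or categorical.

\begin{assumption}\label{as:Lip}
The functions $g_1$ and $g_2(\cdot\,;z)$ are differentiable. For all $\theta$ and $z$, $\|\nabla g_2(\theta;z)\|_1\le\Xi$, and $\nabla h(\cdot\,;z)$ is $\lambda$-Lipschitz.
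\end{assumption}

The last condition is equivalent to $\nabla f$ being $\lambda$-Lipschitz for every dataset.

\subsection{Algorithms}
Both algorithms spend a fraction $1-\delta$ of each budget on one gradient query. All their other queries have the following form. In a \emph{Laplace query of $\phi$ with share $a$}, owner $\ell$ sends $\sum_{z\in\cD_\ell}\phi(z)$ plus noise of law $\Lap(s/(a\epsilon_\ell))$, where $s$ is a public bound on $\sup_{z,z'}\|\phi(z)-\phi(z')\|_1$. The \emph{result} of a query is the sum of the responses divided by $n$.

Algorithm~\ref{alg:newton} operates under Assumption~\ref{as:C2}. Its inputs are a closed ball $\Theta$, a curvature bound $L>0$, and a tolerance $\gamma>0$. Let $\Theta'$ be the concentric ball with radius larger by one. Choose $\Gamma$ and $\Lambda\ge L$ such that $\|\nabla h\|_1\le\Gamma$ and $\nabla^2h\preceq\Lambda I$ on $\Theta'\times\cZ$. We use $s=2\Gamma$ for gradients, $s=2p^2\Lambda$ for Hessians, and $s=2$ for histograms.

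Let $\mathcal H$ be the set of symmetric matrices with $LI\preceq H\preceq\Lambda I$. Let $\cK$ consist of the pairs $(H,S)$ with $H\in\mathcal H$ and $S\subseteq2\Gamma B_1$ nonempty, compact, and symmetric. We metrize $\cK$ by the Frobenius distance plus the $\ell_1$-Hausdorff distance, which makes it compact. The noise of the final query is chosen from a finite table.

\begin{lemma}\label{lem:table}
There are $\delta\in(0,1)$, $r_0>0$, and, for each $\ell$, a Borel map $(H,S)\mapsto\nu_\ell[H,S]$ from $\cK$ to a finite set of zero-mean laws with finite second moments, with the following properties. The law $\nu_\ell[H,S]$ is $(S,(1-\delta)\epsilon_\ell)$-admissible, and every $(H',S')\in\cK$ within distance $r_0$ of $(H,S)$ satisfies
\[
\int\|w\|^2_{H'^{-1}}\,d\nu_\ell[H,S](w)\le V(H'^{-1},S',\epsilon_\ell)+\gamma/N.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:noise}.\end{proof}

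By compactness, we can partition $\cZ$ into finitely many nonempty Borel \emph{cells} such that $\|\nabla h(\theta;z)-\nabla h(\theta;z')\|_1\le r_0/4$ whenever $\theta\in\Theta$ and $z,z'$ lie in the same cell. Neither the table nor the cells depend on $n$.

\begin{algorithm}[ht]
\caption{\label{alg:newton}Training with noise adapted to the curvature and to the support of the data.}
\begin{algorithmic}[1]
\REQUIRE $\Theta$, $L$, $\gamma$
\STATE Set $q=1-L/(2\Lambda)$ and $T=\lceil(\Lambda/L)\ln n\rceil$, and let $\theta[0]$ be the center of $\Theta$
\FOR{$k=0,\dots,T-1$}
\STATE Let $v[k]$ be the result of a Laplace query of $\nabla h(\theta[k];\cdot)$ with share $(\delta/3)(1-q)q^{T-1-k}$
\STATE Set $\theta[k+1]=\Pi_\Theta[\theta[k]-v[k]/\Lambda]$
\ENDFOR
\STATE Make a Laplace query of $\nabla^2h(\theta[T];\cdot)$ with share $\delta/3$, and let $\hat H$ be the Frobenius projection of the result onto $\mathcal H$
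\STATE \emph{Support step:} Each owner sends its histogram over the cells with Laplace noise and share $\delta/3$. Let $\hat\cZ_\ell$ be the closure of the union of the cells whose noisy count at owner $\ell$ exceeds $\sqrt n$, or $\cZ$ if there is no such cell. Owner $\ell$ replaces each record outside $\hat\cZ_\ell$ by a public point of $\hat\cZ_\ell$
\STATE Owner $\ell$ sends $\sum_{z\in\cD_\ell}\nabla h(\theta[T];z)+w_\ell$ with $w_\ell\sim\nu_\ell[\hat H,S(\theta[T],\hat\cZ_\ell)]$. Let $v$ be the result
\RETURN $\hat\theta=\Pi_{\Theta'}[\theta[T]-\hat H^{-1}v]$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:tree} operates under Assumption~\ref{as:Lip} and uses only gradients. Its inputs are $L\in(0,\lambda]$, $\delta\in(0,1/2]$, and zero-mean $(2\Xi B_1,(1-\delta)\epsilon_\ell)$-admissible laws $\nu_\ell$ with finite second moments. It starts from a public point with $\|\nabla g_1\|\le\Xi$, such as a minimizer of $g_1$. Such a point exists whenever $f$ has a minimizer. Put
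\[
\kappa:=\frac\lambda L,\qquad \sigma^2:=\frac{8p\,\Xi^2\cE}{n^2},\qquad M:=1+\big\lceil\log_2\max\{1,\Xi/\sigma\}\big\rceil,\qquad a:=\frac{\delta}{2M}.
\]
Let $K=2^J$ be the least power of two with $K\ge2\kappa\ln(2/(\delta a^2))$. For $k\ge1$, let $\beta(k)$ be the largest power of two dividing $k$, and put $k^-:=k-\beta(k)$. Gradient queries use $s=2\Xi$. The query of a gradient difference between $\theta$ and $\theta'$ uses $s=2\sqrt p\,\lambda\|\theta-\theta'\|$, so its noise shrinks as the iterates settle.

\begin{algorithm}[ht]
\caption{\label{alg:tree}Training with DP gradient differences.}
\begin{algorithmic}[1]
\REQUIRE $L$, $\delta$, $(\nu_\ell)_{\ell=1}^N$, and $\theta[0]$ with $\|\nabla g_1(\theta[0])\|\le\Xi$
\FOR{epochs $1,\dots,M$}
\STATE Query $\nabla h(\theta[0];\cdot)$, with noise $\nu_\ell$ in the last epoch and as a Laplace query with share $a$ otherwise
\STATE Let $v[0]$ be the result, and set $\theta[1]=\theta[0]-v[0]/(2\lambda)$
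\FOR{$k=1,\dots,K-1$}
\STATE Make a Laplace query of $\nabla h(\theta[k];\cdot)-\nabla h(\theta[k^-];\cdot)$ with share $2a\beta(k)/(JK)$
\STATE Let $v[k]$ be $v[k^-]$ plus the result, and set $\theta[k+1]=\theta[k]-v[k]/(2\lambda)$
\ENDFOR
\STATE Reset $\theta[0]$ to $\theta[K]$
\ENDFOR
\RETURN $\hat\theta=\theta[0]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:priv}
Algorithm~\ref{alg:newton} is private under Assumption~\ref{as:C2}. It remains private if the support step is replaced by setting $\hat\cZ_\ell=\cZ$. Algorithm~\ref{alg:tree} is private under Assumption~\ref{as:Lip}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:priv}.\end{proof}

\section{Predicting the Optimal Performance}\label{sec:perf}
Our main result concerns a fixed model, fixed budgets, and growing datasets.

\begin{assumption}\label{as:iid}
The records are independent, and those of owner $\ell$ have a fixed law $P_\ell$ with support $\cZ_\ell$. As $n\to\infty$, $n_\ell/n\to\pi_\ell>0$. The function $F(\theta):=\sum_\ell\pi_\ell\int h(\theta;z)\,dP_\ell(z)$ has a minimizer $\theta_\circ$ with $H_\circ:=\nabla^2F(\theta_\circ)\succ0$.
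\end{assumption}

The laws $P_\ell$ may differ between owners. Privacy is still required on all datasets.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:C2} and~\ref{as:iid} hold, and put
\[
C:=\frac12\sum_{\ell=1}^NV\big(H_\circ^{-1},S(\theta_\circ,\cZ_\ell),\epsilon_\ell\big).
\]
\begin{enumerate}
\item[(a)] Every sequence of private protocols, even one designed with knowledge of $P_1,\dots,P_N$, satisfies
\[
\liminf_{n\to\infty}n^2\,\E\Delta(\hat\theta)\ge C.
\]
\item[(b)] If $\theta_\circ$ is in the interior of $\Theta$ and $\nabla^2F\succ LI$ on $\Theta$, then Algorithm~\ref{alg:newton} satisfies
\[
\limsup_{n\to\infty}n^2\,\E\Delta(\hat\theta)\le C+\gamma.
\]
\end{enumerate}
Consequently, the infimum of $\E\Delta(\hat\theta)$ over private protocols is $(C+o(1))/n^2$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:converse} and~\ref{app:newton}.\end{proof}

Thus, to first order, each owner pays for one gradient query. Locating the optimum, learning the curvature, and learning the supports add nothing to the constant. The constant depends only on the gradients that the owners' records can have at $\theta_\circ$, and no global gradient bound appears in it.

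Call a collection of datasets \emph{regular} if $\nabla^2f\succeq LI$ on $\Theta$ and $f$ has a global minimizer $\theta^*\in\Theta$.

\begin{theorem}\label{thm:data}
Let Assumption~\ref{as:C2} hold, and run Algorithm~\ref{alg:newton} with $\hat\cZ_\ell=\cZ$ in place of the support step. There is an $n_0$ such that every regular collection with $n\ge n_0$ records satisfies
\[
\E\Delta(\hat\theta)\le\frac1{n^2}\Big(\frac12\sum_{\ell=1}^NV\big(\nabla^2f(\theta^*)^{-1},S(\theta^*,\cZ),\epsilon_\ell\big)+\gamma\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:newton}.\end{proof}

The next two theorems give explicit sample sizes, so they allow $p$, $N$, $\kappa$, and the budgets to vary with $n$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:Lip} hold. Suppose that $f$ has a minimizer and satisfies the PL inequality $\|\nabla f(\theta)\|^2\ge2L\Delta(\theta)$ for all $\theta$, and that
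\begin{equation}\label{eq:n}
n^2\ge\frac{4p^2J^3K^2\cE}{\delta a^4}.
\end{equation}
Then Algorithm~\ref{alg:tree} satisfies
\begin{equation}\label{eq:upper}
\E\Delta(\hat\theta)\le\frac{1+\delta}{2Ln^2}\sum_{\ell=1}^N\int\|w\|^2d\nu_\ell(w)+\frac{3\delta\sigma^2}{2L}.
\end{equation}
In particular, the choice $\nu_\ell=\Lap(2\Xi/((1-\delta)\epsilon_\ell))$ gives
\begin{equation}\label{eq:upperLap}
\E\Delta(\hat\theta)\le(1+13\delta)\,\frac{4p\,\Xi^2}{Ln^2}\,\cE.
\end{equation}
If $f$ is $L$-strongly convex, then $\E\|\hat\theta-\theta^*\|^2$ is at most $2/L$ times these bounds.
\end{theorem}
\begin{proof}See Appendix~\ref{app:tree}.\end{proof}

Up to logarithmic factors, condition~\eqref{eq:n} reads $n\gtrsim\kappa p\sqrt{\cE}\,\delta^{-5/2}$. For the converse, we use the model
\begin{equation}\label{eq:quad}
g_1(\theta)=\tfrac L2\|\theta\|^2,\qquad g_2(\theta;z)=-z^\top\theta,\qquad \cZ=\Xi B_1,
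\end{equation}
which satisfies Assumptions~\ref{as:C2} and~\ref{as:Lip} for every $\lambda\ge L$.

\begin{theorem}\label{thm:lower}
Let $\delta\in(0,1)$ and suppose that $\lfloor n_\ell/(2p)\rfloor\epsilon_\ell\ge(4/\delta)\ln(1/\delta)$ for all $\ell$. For every private protocol for the model~\eqref{eq:quad}, there are datasets on which
\[
\E\Delta(\hat\theta)=\frac L2\E\|\hat\theta-\theta^*\|^2\ge\frac{4p\,\Xi^2}{Ln^2}\sum_{\ell=1}^N\frac{(1-2\delta-\epsilon_\ell^2/12)_+^2}{\epsilon_\ell^2}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For a given model, take the infimum over private protocols of the largest value of $\E\Delta(\hat\theta)$ on datasets for which $f$ is $L$-strongly convex. Let $\mathcal R_n$ be the supremum of this quantity over the models that satisfy Assumption~\ref{as:Lip}. Write $V_0(\epsilon):=V(I,2\Xi B_1,\epsilon)$.

\begin{corollary}\label{cor:minimax}
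(a) If $n_\ell/n\to\pi_\ell>0$ for all $\ell$ and the other parameters are fixed, then
\[
n^2\mathcal R_n\to\frac1{2L}\sum_{\ell=1}^NV_0(\epsilon_\ell).
\]
(b) Let all parameters vary with $n$. If $\max_\ell\epsilon_\ell\to0$, $\min_\ell n_\ell\epsilon_\ell/p\to\infty$, and $\kappa p\sqrt\cE\le n^{1-c}$ for a fixed $c>0$, then
\[
\mathcal R_n=(1+o(1))\,\frac{4p\,\Xi^2}{Ln^2}\,\cE.
\]
\end{corollary}
\begin{proof}
In both cases,~\eqref{eq:n} eventually holds for each fixed $\delta$. For the upper bound in~(a), use~\eqref{eq:upper} with the laws of Lemma~\ref{lem:slack} in Appendix~\ref{app:noise}, and let $\delta$ and then $\gamma$ tend to zero. For the lower bound, apply Theorem~\ref{thm:main}(a) to~\eqref{eq:quad} with each $P_\ell$ uniform on $\cZ$. Part~(b) follows from~\eqref{eq:upperLap} and Theorem~\ref{thm:lower} by letting $\delta\to0$.
\end{proof}

\begin{remark}[Comparison with~\eqref{eq:wu}]
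The factor $p$ is absent from~\eqref{eq:wu}, but Theorem~\ref{thm:lower} shows that no protocol can avoid it. The proof in~\cite{wu} assigns a $p$-dimensional Laplace vector the second moment of one coordinate. It also uses divergence of the sum of the step sizes, whereas the $T$ steps taken there sum to $O(\rho\ln T/T^2)$. Our proofs do not rely on~\eqref{eq:wu}. Theorem~\ref{thm:upper} establishes the scaling in $n$ and $\epsilon_\ell$ that~\cite{wu} proposed and observed in experiments.
\end{remark}

\section{Evaluating the Cost of Privacy and the Value of Collaboration}\label{sec:eval}
\subsection{Size of the Constant}
If $\|\nabla g_2\|_1\le\Xi$, then Laplace noise gives $C\le4\Xi^2\tr(H_\circ^{-1})\,\cE$. The worst-case factor $p/L$ is therefore replaced by at most $\tr(H_\circ^{-1})$.

For $p=1$ and connected $\cZ_\ell$, the set $S(\theta_\circ,\cZ_\ell)$ is an interval $[-s_\ell,s_\ell]$. The least second moment of $([-s,s],\epsilon)$-admissible noise is~\cite{gv}
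\[
s^2\,\frac{2^{-2/3}e^{-2\epsilon/3}(1+e^{-\epsilon})^{2/3}+e^{-\epsilon}}{(1-e^{-\epsilon})^2},
\]
so $C$ has a closed form. At $\epsilon=10$, one of the budgets used in~\cite{wu}, this is about $24$ times smaller than the Laplace value $2s^2/\epsilon^2$. In any dimension we have the following estimates, which rest on the geometric and staircase mechanisms~\cite{grs,gkov}.

\begin{proposition}\label{prop:V}
For all $\epsilon>0$,
\[
\frac{2p\,\Xi^2}{\sinh^2(\epsilon/2)}\le V_0(\epsilon)\le\frac{8p\,\Xi^2}{\epsilon^2}.
\]
For $\epsilon\ge1$, the ratio of $V_0(\epsilon)$ to $\Xi^2e^{-2\epsilon/(p+2)}$ lies between two positive constants that depend only on $p$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:props}.\end{proof}

\subsection{When a Partner Helps}
Suppose that all owners sample from the same law. Write $V_\ell$ for the term of owner $\ell$ in Theorem~\ref{thm:main}, and assume that it is positive. A new owner with $n_+$ records and term $V_+$ lowers the leading term of the optimal excess fitness exactly when
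\[
\frac{V_+}{\sum_\ell V_\ell}<\Big(1+\frac{n_+}{n}\Big)^2-1.
\]
Here each coalition is compared with its own non-private model. The experiments in~\cite{wu} showed that a small owner with a strict budget can increase this gap. The criterion shows that the effect persists under optimal protocols. With equal budgets, Theorem~\ref{thm:main} also shows that the optimal constant is exactly $N$ times that of a trusted curator holding all $n$ records.

\subsection{The Role of Smoothness}
\begin{proposition}\label{prop:kink}
Let $p=N=1$, $\epsilon_1=\epsilon\ge3$, and $m=\lceil e^{\epsilon/2}\rceil$. For every $n$, there is a convex model satisfying Assumption~\ref{as:Lip} with $\lambda=(1+8mn)L$ and having the following property. Every private protocol has
\[
\E\Delta(\hat\theta)\ge\frac{\Xi^2e^{-\epsilon/2}}{64Ln^2}
\]
on some dataset for which $f$ is $L$-strongly convex with a $(1+8m)L$-Lipschitz gradient.
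\end{proposition}
\begin{proof}See Appendix~\ref{app:props}.\end{proof}

Since $V_0(\epsilon)=O(\Xi^2e^{-2\epsilon/3})$ for $p=1$, this exceeds the value in Corollary~\ref{cor:minimax}(a) by a factor that is unbounded in $\epsilon$. Hence smoothness of the observed $f$ alone does not give the sharp constant. For large fixed $\epsilon$ and small fixed $\delta$, it also follows that~\eqref{eq:upper} needs a sample size at least linear in $\kappa$.

\section{Discussion, Conclusions, and Open Problems}\label{sec:concl}
For smooth convex models, the optimal cost of private collaborative training is asymptotically the cost of one optimally perturbed gradient query per owner. As in~\cite{wu}, the cost is measured against the non-private model trained on the same data, so sampling error is not included. Several questions remain:
\begin{itemize}
\item The table in Lemma~\ref{lem:table} comes from a compactness argument. We give no efficient construction of it and no rate of convergence in Theorems~\ref{thm:main} and~\ref{thm:data}. Algorithm~\ref{alg:tree} with Laplace noise is efficient, but the logarithmic factors in~\eqref{eq:n} are large.
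\item Non-smooth losses, including the hinge loss, are not covered. Proposition~\ref{prop:kink} suggests that they need a different formula.
\item Secure aggregation lies outside our model, and the lower bounds use this restriction.
\end{itemize}

\appendices
\section{Proof of Lemma~\ref{lem:table}}\label{app:noise}
Admissibility is preserved by translation and by convolution with any law. In particular, the infimum defining $V$ may be taken over zero-mean laws. The convolution of an $(S,\epsilon)$-admissible law and an $(S',\epsilon')$-admissible law is $(S+S',\epsilon+\epsilon')$-admissible. We call $\int\|w\|_A^2d\nu$ the cost of $\nu$. Costs of zero-mean laws add under convolution.

\begin{lemma}\label{lem:slack}
For all $A$, $S$, $\epsilon$, and $\gamma>0$, there are $\delta\in(0,1)$, $r>0$, and a zero-mean $(S+rB_1,(1-\delta)\epsilon)$-admissible law of cost at most $V(A,S,\epsilon)+\gamma$.
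\end{lemma}
\begin{proof}
Take a zero-mean $(S,\epsilon)$-admissible law $\nu_0$ of cost at most $V(A,S,\epsilon)+\gamma/4$, and take $b>0$ with $2b^2\tr A\le\gamma/4$. The law $\nu_1:=\nu_0*\Lap(b)$ is both $(S,\epsilon)$-admissible and $(B_1,1/b)$-admissible.

Let $\chi$ be a Laplace law wide enough to be $(S,\epsilon/2)$-admissible, and put $\mu:=\nu_1*\chi$. Then $\mu$ is $(S,\epsilon/2)$-admissible, and
\[
\mu(B)\ge\int_{B_1}\nu_1(B-t)\,d\chi(t)\ge c\,\nu_1(B),\qquad c:=e^{-1/b}\chi(B_1)\in(0,1).
\]
Put $\nu_2:=(1-s)\nu_1+s\mu$, with $s\in(0,1)$ so small that its cost exceeds that of $\nu_1$ by at most $\gamma/4$. We have $\mu\ge c\nu_2$. Therefore, for $t\in S$,
\[
\nu_2(B)\le e^\epsilon\nu_2(B+t)-s(e^\epsilon-e^{\epsilon/2})\mu(B+t)\le e^{\epsilon'}\nu_2(B+t),
\]
where $e^{\epsilon'}:=e^\epsilon-sc(e^\epsilon-e^{\epsilon/2})$, so that $0<\epsilon'<\epsilon$. Finally, $\nu_2*\Lap(b)$ is $(S+rB_1,(\epsilon+\epsilon')/2)$-admissible for $r=b(\epsilon-\epsilon')/2$. Its cost is at most $V(A,S,\epsilon)+\gamma$.
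\end{proof}

\begin{lemma}\label{lem:closed}
Let $X_k$ be random vectors in $\R^p$. Suppose that, for every $t\in S$ and every bounded Lipschitz $\varphi\ge0$,
\begin{equation}\label{eq:approx}
\limsup_{k\to\infty}\big(\E\varphi(X_k)-e^\epsilon\E\varphi(X_k-t)\big)\le0.
\end{equation}
Then $\liminf_k\E\|X_k\|_A^2\ge V(A,S,\epsilon)$.
\end{lemma}
\begin{proof}
We may assume that the limit inferior is finite, and pass to a subsequence that attains it. This subsequence is tight because $A\succ0$, so a further subsequence converges in law to some $X$. By the portmanteau theorem, $\E\|X\|_A^2$ is at most the limit inferior. By~\eqref{eq:approx}, $\E\varphi(X)\le e^\epsilon\E\varphi(X-t)$. Approximating indicators from above gives $\Prob(X\in B)\le e^\epsilon\Prob(X\in B+t)$ for closed $B$, and inner regularity extends this to Borel $B$. So the law of $X$ is admissible.
\end{proof}

We claim that $(H,S)\mapsto V(H^{-1},S,\epsilon)$ is continuous on $\cK$. Let $(H_k,S_k)\to(H,S)$. The law given by Lemma~\ref{lem:slack} for $(H^{-1},S)$ is eventually $(S_k,\epsilon)$-admissible, which proves upper semicontinuity. Next, let $X_k$ be $(S_k,\epsilon)$-admissible with cost within $1/k$ of $V(H_k^{-1},S_k,\epsilon)$. Every $t\in S$ is a limit of points $t_k\in S_k$, so~\eqref{eq:approx} holds. Since $H_k^{-1}\succeq(1-o(1))H^{-1}$, Lemma~\ref{lem:closed} proves lower semicontinuity.

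At each point of $\cK$, apply Lemma~\ref{lem:slack} for each owner with tolerance $\gamma/(2N)$. By continuity, the point has an open neighborhood $U$ and a number $\delta_U>0$ with the following property. For all $(H',S')\in U$, the law of owner $\ell$ is $(S',(1-\delta_U)\epsilon_\ell)$-admissible, and its cost for $H'^{-1}$ is at most $V(H'^{-1},S',\epsilon_\ell)+\gamma/N$.

Take a finite subcover, and let $\delta$ be the least $\delta_U$ in it. By the Lebesgue number lemma, there is an $r_0>0$ such that every closed ball of radius $r_0$ in $\cK$ lies in a member of the subcover. Assign to $(H,S)$ the laws of the first member that contains the ball around $(H,S)$. This assignment is Borel and has the required properties.\qed

\section{Proof of Theorem~\ref{thm:priv}}\label{app:priv}
Fix the earlier messages. The query points and noise laws are then fixed, and each stated value of $s$ bounds the $\ell_1$-sensitivity of its query. So a Laplace query with share $a$ is $a\epsilon_\ell$-DP for owner $\ell$. Budgets add under adaptive composition~\cite{dr}, and the other parties' messages depend on $\cD_\ell$ only through the responses of owner $\ell$.

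In Algorithm~\ref{alg:newton}, the Laplace queries have total share at most $\delta$. The replacement rule is public and acts on each record separately. Hence changing one record moves the last sum by an element of $S(\theta[T],\hat\cZ_\ell)$, and the last response is $(1-\delta)\epsilon_\ell$-DP.

In Algorithm~\ref{alg:tree}, for each $j=0,\dots,J-1$, exactly $K/2^{j+1}$ indices $1\le k<K$ have $\beta(k)=2^j$. So $\sum_k\beta(k)=JK/2$, and the difference queries of one epoch have total share $a$. The overall share is $(2M-1)a+1-\delta\le1$.\qed

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:converse}
We use the following fact here and in Appendix~\ref{app:lower}: \emph{if the datasets are independent, then they are conditionally independent given $\cT$}. Indeed, the states of the parties, each consisting of data and randomness, are independent before the first message. Given the earlier messages, the next message is a function of one state. Conditioning on it changes only that factor of the product law, and the fact follows by induction.

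Put $A:=H_\circ^{-1}$. We may assume that the limit inferior is finite, and we work along a subsequence that attains it.

\emph{Step 1: Localization.}
Fix $s\in(0,1/2]$, and let $\mu$ be the least eigenvalue of $H_\circ$. Choose $r>0$ such that $\|\nabla^2h(\theta;z)-\nabla^2h(\theta_\circ;z)\|\le s\mu/2$ for all $z$ and all $\theta$ in $B:=\{\|\theta-\theta_\circ\|\le r\}$. Let $G_n$ be the event
\[
\|\nabla^2f(\theta_\circ)-H_\circ\|\le s\mu/2,\qquad\|\nabla f(\theta_\circ)\|\le\mu r/8.
\]
By Hoeffding's inequality, $\Prob(G_n^c)=O(e^{-cn})$ for some $c>0$.

On $G_n$, we have $(1-s)H_\circ\preceq\nabla^2f\preceq(1+s)H_\circ$ on $B$. The minimizer $\theta^*$ of $f$ over $B$ then satisfies $\|\theta^*-\theta_\circ\|\le2\|\nabla f(\theta_\circ)\|/\mu\le r/4$, so it is a global minimizer. By convexity, $\Delta(\theta)\ge(\mu/4)\min\{\|\theta-\theta^*\|,r/2\}^2$ for all $\theta$. Both $\Delta(\hat\theta)$ and $\nabla f(\theta_\circ)$ tend to zero in probability, and hence
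\begin{equation}\label{eq:consistent}
\hat\theta\to\theta_\circ\quad\text{in probability}.
\end{equation}
On $G_n$, the Hessian bounds also give $\|\nabla f(\theta)\|_A\le(1+s)\|\theta-\theta^*\|_{H_\circ}$ and $\Delta(\theta)\ge\frac{1-s}2\|\theta-\theta^*\|_{H_\circ}^2$ for $\theta\in B$. Thus
\begin{equation}\label{eq:gapgrad}
\Delta(\theta)\ge c_s\|\nabla f(\theta)\|_A^2\quad\text{for }\theta\in B,\qquad c_s:=\frac{1-s}{2(1+s)^2}.
\end{equation}

\emph{Step 2: Separating the owners.}
Define
\[
Y_\ell:=\mathbf 1\{\hat\theta\in B\}\sum_{z\in\cD_\ell}\nabla h(\hat\theta;z),\qquad X_\ell:=Y_\ell-\E[Y_\ell\mid\cT].
\]
We have $\|Y_\ell\|=O(n)$ surely, so $G_n^c$ contributes $o(1)$ to $\E\|\sum_\ell Y_\ell\|_A^2$. The model $\hat\theta$ is a function of $\cT$, so the $Y_\ell$ are conditionally independent given $\cT$. By~\eqref{eq:gapgrad},
\begin{equation}\label{eq:split}
n^2\E\Delta(\hat\theta)\ge c_s\E\Big\|\sum_\ell Y_\ell\Big\|_A^2-o(1)\ge c_s\sum_\ell\E\|X_\ell\|_A^2-o(1).
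\end{equation}

\emph{Step 3: Each $X_\ell$ is admissible in the limit.}
Fix $\ell$ and a version of the conditional expectation, so that $X_\ell=x(\cT,\cD_\ell)$ for a Borel function $x$. Let $t=\nabla h(\theta_\circ;z_1)-\nabla h(\theta_\circ;z_0)$ with $z_0,z_1\in\cZ_\ell$, and fix $\tau>0$. For $j=0,1$, the set
\[
U_j:=\{z:\|\nabla h(\theta_\circ;z)-\nabla h(\theta_\circ;z_j)\|<\tau/2\}
\]
is an open neighborhood of a point of the support, so $P_\ell(U_j)>0$.

Draw all datasets as in Assumption~\ref{as:iid}, and draw a uniform position in $\cD_\ell$. Form $\cD_\ell^j$ by overwriting that position with an independent $\zeta_j\sim P_\ell(\cdot\mid U_j)$. The lists $\cD_\ell^0$ and $\cD_\ell^1$ differ in at most one record. The law of $\cD_\ell^j$ has density
\[
\frac1{n_\ell}\sum_{i=1}^{n_\ell}\frac{\mathbf 1\{\text{record $i$ lies in }U_j\}}{P_\ell(U_j)}
\]
with respect to $P_\ell^{\otimes n_\ell}$. This density has mean one and variance at most $1/(n_\ell P_\ell(U_j))$. Let $\cT^j$ be the transcript when owner $\ell$ holds $\cD_\ell^j$. It follows that the total variation distance between $(\cT^j,\cD_\ell^j)$ and $(\cT,\cD_\ell)$ tends to zero.

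Let $\varphi\ge0$ be bounded and Lipschitz. Applying privacy conditionally on all the data gives
\[
\E\varphi(X_\ell)=\E\varphi\big(x(\cT^0,\cD^0_\ell)\big)+o(1)\le e^{\epsilon_\ell}\E\varphi\big(x(\cT^1,\cD_\ell^0)\big)+o(1).
\]
If $\hat\theta^1$ denotes the model in $\cT^1$, then
\[
x(\cT^1,\cD_\ell^0)=x(\cT^1,\cD_\ell^1)-\mathbf 1\{\hat\theta^1\in B\}\big(\nabla h(\hat\theta^1;\zeta_1)-\nabla h(\hat\theta^1;\zeta_0)\big).
\]
By~\eqref{eq:consistent} and the total variation bound, $\hat\theta^1\to\theta_\circ$ in probability. By uniform continuity, the subtracted vector is within $2\tau$ of $t$ with probability tending to one. Using the total variation bound once more,
\[
\limsup\big(\E\varphi(X_\ell)-e^{\epsilon_\ell}\E\varphi(X_\ell-t)\big)\le2\tau e^{\epsilon_\ell}\operatorname{Lip}(\varphi).
\]
Letting $\tau\to0$ gives~\eqref{eq:approx}. Lemma~\ref{lem:closed} now yields $\liminf\E\|X_\ell\|_A^2\ge V(A,S(\theta_\circ,\cZ_\ell),\epsilon_\ell)$. Substitute this into~\eqref{eq:split} and let $s\to0$.\qed

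\section{Proofs of Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:data}}\label{app:newton}
We first analyze Algorithm~\ref{alg:newton} on a regular collection, with the last sum computed on the original records. All estimates in this analysis are uniform over regular collections. Put $H:=\nabla^2f(\theta^*)$.

The map $\theta\mapsto\theta-\nabla f(\theta)/\Lambda$ fixes $\theta^*$ and is $(1-L/\Lambda)$-Lipschitz on $\Theta$. Therefore,
\[
\|\theta[k+1]-\theta^*\|\le(1-L/\Lambda)\|\theta[k]-\theta^*\|+\|v[k]-\nabla f(\theta[k])\|/\Lambda.
\]
The last term has $L^4$-norm $O(q^{-(T-1-k)}/n)$. Since $1-L/\Lambda\le q^2$ and $(1-L/\Lambda)^T\le1/n$, Minkowski's inequality gives
\begin{equation}\label{eq:pilot}
\big(\E\|\theta[T]-\theta^*\|^4\big)^{1/4}=O(1/n)\Big(1+\sum_{j\ge0}q^j\Big)=O(1/n).
\end{equation}
Let $\bar H$ be the average of $\nabla^2f$ over the segment from $\theta^*$ to $\theta[T]$. By~\eqref{eq:pilot} and uniform continuity, $\bar H-H\to0$ in probability. The Hessian query has noise of order $1/n$ and the projection onto $\mathcal H$ is non-expansive, so $\hat H-H\to0$ in probability as well.

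Let $w:=\sum_\ell w_\ell$ and $\theta^+:=\theta[T]-\hat H^{-1}v$. Since $\nabla f(\theta[T])=\bar H(\theta[T]-\theta^*)$,
\begin{equation}\label{eq:newton}
n(\theta^+-\theta^*)=-\hat H^{-1}w+\hat H^{-1}(\hat H-\bar H)\,n(\theta[T]-\theta^*).
\end{equation}
Given the earlier messages, each $w_\ell$ has one of finitely many square-integrable laws. So $\|w\|^2$ is uniformly integrable, and by~\eqref{eq:pilot} the same holds for $n^2\|\theta[T]-\theta^*\|^2$.

It follows that~\eqref{eq:newton} equals $-H^{-1}w+o_{\Prob}(1)$ and that $\hat\theta=\theta^+$ with probability tending to one. Taylor's theorem gives $n^2\Delta(\hat\theta)=\frac12\|w\|_{H^{-1}}^2+o_{\Prob}(1)$. Moreover, $n^2\Delta(\hat\theta)\le\frac\Lambda2n^2\|\theta^+-\theta^*\|^2$, which is uniformly integrable by~\eqref{eq:newton}. The $w_\ell$ are conditionally independent with zero mean, so
\begin{equation}\label{eq:expansion}
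n^2\E\Delta(\hat\theta)=\frac12\sum_\ell\E\|w_\ell\|^2_{H^{-1}}+o(1).
\end{equation}

\emph{Proof of Theorem~\ref{thm:data}.}
No record is replaced. With probability tending to one, $(\hat H,S(\theta[T],\cZ))$ is within $r_0$ of $(H,S(\theta^*,\cZ))$. On that event, Lemma~\ref{lem:table} bounds the conditional cost of $w_\ell$ by $V(H^{-1},S(\theta^*,\cZ),\epsilon_\ell)+\gamma/N$. Off that event, the conditional cost is bounded by a constant. So~\eqref{eq:expansion} gives the claim, with $\gamma/2+o(1)$ in place of $\gamma$.\qed

\emph{Proof of Theorem~\ref{thm:main}(b).}
By Hoeffding's inequality, applied on a finite net of $\Theta$ for the Hessians, the following hold except with probability $O(e^{-cn})$:
\begin{itemize}
\item $\nabla^2f\succeq LI$ on $\Theta$, and $\|\nabla f(\theta_\circ)\|<L\operatorname{dist}(\theta_\circ,\partial\Theta)$;
\item each cell of positive $P_\ell$-measure contains at least $2\sqrt n$ records of owner $\ell$, and the other cells contain none.
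\end{itemize}
The first item makes the collection regular, with $\|\theta^*-\theta_\circ\|\le\|\nabla f(\theta_\circ)\|/L$. Hence $\theta^*\to\theta_\circ$ and $H\to H_\circ$ in probability. Given the second item, the support step selects exactly the cells of positive measure and replaces no record, except with probability $O(e^{-c\sqrt n})$. By Assumption~\ref{as:C2}, $\Delta$ is bounded on $\Theta'$ uniformly over datasets. The exceptional events therefore contribute $o(n^{-2})$, and~\eqref{eq:expansion} holds for the random data with $H_\circ$ in place of $H$.

Suppose that the selection is correct. Then $\hat\cZ_\ell$ is closed and has full measure, so it contains $\cZ_\ell$. Also, each selected cell meets $\cZ_\ell$. By the choice of cells, $S(\theta_\circ,\hat\cZ_\ell)$ and $S(\theta_\circ,\cZ_\ell)$ are within Hausdorff distance $r_0/2$. Thus $(\hat H,S(\theta[T],\hat\cZ_\ell))$ is within $r_0$ of $(H_\circ,S(\theta_\circ,\cZ_\ell))$ with probability tending to one. As before, Lemma~\ref{lem:table} gives $\limsup n^2\E\Delta(\hat\theta)\le C+\gamma/2$.

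For the last assertion of Theorem~\ref{thm:main}, note that a small ball around $\theta_\circ$ and a small $L$ always meet the conditions of~(b), and that $\gamma$ is arbitrary.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:tree}
Consider one epoch. Put $\eta:=1/(2\lambda)$, $\Delta_k:=\E\Delta(\theta[k])$, $W:=v[0]-\nabla f(\theta[0])$, and $u^2:=\E\|W\|^2$. All second moments below are finite by induction on the steps.

\emph{Step 1: The noise in the differences.}
Let $\zeta_k$ be the noise in the result of the $k$-th difference query. Then $v[i]=\nabla f(\theta[i])+W+e_i$, where $e_0=0$ and $e_i=e_{i^-}+\zeta_i$. The term $\zeta_k$ occurs in $e_i$ exactly when $k\le i<k+\beta(k)$. Each noise has zero mean given the past, so
\[
\E\|W+e_i\|^2=u^2+\E\|e_i\|^2,\qquad\sum_{i<K}\E\|e_i\|^2=\sum_{k=1}^{K-1}\beta(k)\,\E\|\zeta_k\|^2.
\]
By the choice of the Laplace scales and the Cauchy--Schwarz inequality,
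\[
\E\|\zeta_k\|^2=\frac{2p^2\lambda^2J^2K^2\cE}{a^2\beta(k)^2n^2}\,\E\|\theta[k]-\theta[k^-]\|^2\le\frac{p^2J^2K^2\cE}{2a^2\beta(k)n^2}\sum_{i=k^-}^{k-1}\E\|v[i]\|^2.
\]
For each of the $J$ values of $\beta(k)$, the intervals $[k^-,k)$ are disjoint. Therefore,
\begin{equation}\label{eq:gain}
\sum_{i<K}\E\|e_i\|^2\le\omega\sum_{i<K}\E\|v[i]\|^2,\qquad\omega:=\frac{p^2J^3K^2\cE}{2a^2n^2}\le\frac{\delta a^2}8,
\end{equation}
where the last inequality is~\eqref{eq:n}.

\emph{Step 2: Progress in one epoch.}
Smoothness and the identity $-2x^\top y=\|x-y\|^2-\|x\|^2-\|y\|^2$ give
\[
f(\theta[k+1])\le f(\theta[k])-\frac\eta2\|\nabla f(\theta[k])\|^2+\frac\eta2\|W+e_k\|^2-\frac\eta4\|v[k]\|^2.
\]
Taking expectations and using the PL inequality,
\begin{equation}\label{eq:descent}
\Delta_{k+1}\le(1-\eta L)\Delta_k+\frac\eta2u^2+\frac\eta2\E\|e_k\|^2-\frac\eta4\E\|v[k]\|^2.
\end{equation}
Sum this over $k<K$, and use~\eqref{eq:gain} with $\omega\le1/4$. This gives $\frac\eta8\sum_k\E\|v[k]\|^2\le\Delta_0+\eta Ku^2/2$, and so
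\[
\frac\eta2\sum_k\E\|e_k\|^2\le4\omega\big(\Delta_0+\eta Ku^2/2\big).
\]
Now drop the last term of~\eqref{eq:descent} and unroll the recursion. With $m:=\eta LK$,
\[
\Delta_K\le(e^{-m}+4\omega)\Delta_0+(1+4\omega m)\frac{u^2}{2L}.
\]
By the choice of $K$, $\ln\frac2{\delta a^2}\le m\le2\ln\frac2{\delta a^2}\le6\ln\frac1a$. Hence $e^{-m}+4\omega\le\delta a^2$ and $4\omega m\le3\delta a^2\ln(1/a)\le\delta$. We conclude that
\begin{equation}\label{eq:epoch}
\Delta_K\le\delta a^2\Delta_0+(1+\delta)\frac{u^2}{2L}.
\end{equation}

\emph{Step 3: Combining the epochs.}
At the starting point, $\|\nabla f\|\le2\Xi$, so the excess fitness is at most $2\Xi^2/L$. In all epochs but the last, $u^2=\sigma^2/a^2$. We also have $\delta a^2\le\delta/16\le1/32$ and $4^{-(M-1)}\Xi^2\le\sigma^2$. When~\eqref{eq:epoch} is iterated, the starting point and the first $M-1$ epochs contribute at most
\[
(\delta a^2)^M\frac{2\Xi^2}L+\frac{\delta(1+\delta)}{1-\delta a^2}\cdot\frac{\sigma^2}{2L}\le\frac{3\delta\sigma^2}{2L}.
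\]
In the last epoch, $u^2=n^{-2}\sum_\ell\int\|w\|^2d\nu_\ell$. This proves~\eqref{eq:upper}.

For Laplace noise, this last $u^2$ equals $\sigma^2/(1-\delta)^2$, and $(1+\delta)/(1-\delta)^2\le1+10\delta$ for $\delta\le1/2$. This proves~\eqref{eq:upperLap}. Finally, strong convexity implies both the PL inequality and $\Delta(\theta)\ge\frac L2\|\theta-\theta^*\|^2$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\upsilon(x):=1/(2\sinh^2(x/2))$. This is the variance of the law on the integers proportional to $e^{-x|k|}$. The next lemma is a form of the optimality of geometric noise~\cite{grs}.

\begin{lemma}\label{lem:geom}
If $X$ is integer-valued and $\Prob(X=k)\le e^x\Prob(X=k\pm1)$ for all $k$, then $\Var X\ge\upsilon(x)$.
\end{lemma}
\begin{proof}
Assume that the variance is finite, and put $\alpha:=e^{-x}$. Since $\Prob(X\ge k+1)\ge\alpha\Prob(X\ge k)$, we can translate $X$ so that $\Prob(X\ge1)\in[\frac\alpha{1+\alpha},\frac1{1+\alpha}]$.

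Given $X\ge1$, the probabilities $q_j$ of $X-1$ satisfy $q_j\ge\alpha q_{j-1}$, with $q_{-1}=0$. This law is therefore the convolution of the geometric law $(1-\alpha)\alpha^j$ and the law $(q_j-\alpha q_{j-1})/(1-\alpha)$, both on $j\ge0$. Its mean is at least $\alpha/(1-\alpha)$, and its variance is at least $\alpha/(1-\alpha)^2$. The same holds for $-X$ given $X\le0$. By the law of total variance,
\[
\Var X\ge\frac\alpha{(1-\alpha)^2}+\frac\alpha{(1+\alpha)^2}\Big(\frac{1+\alpha}{1-\alpha}\Big)^2=\upsilon(x).\qedhere
\]
\end{proof}

Put $m_\ell:=\lfloor n_\ell/(2p)\rfloor$. Draw independent integers $X_{\ell j}$, for $j=1,\dots,p$, with laws proportional to $e^{-\delta\epsilon_\ell|k|}$. Let $\bar X_{\ell j}$ be $X_{\ell j}$ clipped to $[-m_\ell,m_\ell]$. Owner $\ell$ has $p$ blocks of $2m_\ell$ records, and its other records are zero. In block $j$, the first $m_\ell+\bar X_{\ell j}$ records equal $\Xi\mathbf e_j$ and the rest equal $-\Xi\mathbf e_j$, where $\mathbf e_j$ is the $j$-th coordinate vector.

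Then $\theta_j^*=\frac{2\Xi}{Ln}\sum_\ell\bar X_{\ell j}$. The datasets are conditionally independent given $\cT$, so
\begin{equation}\label{eq:bayes}
\E\Delta(\hat\theta)\ge\frac{2\Xi^2}{Ln^2}\sum_{\ell,j}\E\Var(\bar X_{\ell j}\mid\cT).
\end{equation}
Fix $\ell$ and $j$, and drop the indices. Changing $X$ by one changes at most one record. By privacy and Bayes' rule, the conditional law of $X$ given $\cT$ almost surely satisfies Lemma~\ref{lem:geom} with $x=(1+\delta)\epsilon$. Also,
\[
\E(X-\bar X)^2=e^{-\delta\epsilon m}\upsilon(\delta\epsilon)\le2\delta^2/\epsilon^2.
\]
The triangle inequality in $L^2$ and the bound $y/\sinh y\ge1-y^2/6$ give
\[
\sqrt{\E\Var(\bar X\mid\cT)}\ge\sqrt{\upsilon((1+\delta)\epsilon)}-\frac{\sqrt2\,\delta}\epsilon\ge\frac{\sqrt2}\epsilon\Big(1-2\delta-\frac{\epsilon^2}{12}\Big).
\]
Substitute this into~\eqref{eq:bayes}. The prior is supported on finitely many collections of datasets, so one of them satisfies the bound.\qed

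\section{Proofs of Propositions~\ref{prop:V} and~\ref{prop:kink}}\label{app:props}
\emph{Proof of Proposition~\ref{prop:V}.}
Rescale so that $2\Xi=1$. Laplace noise gives $V_0(\epsilon)\le2p/\epsilon^2$. If $w$ is admissible, then the conditional law of $\lfloor w_j\rfloor$, given the fractional part of $w_j$, almost surely satisfies Lemma~\ref{lem:geom} with $x=\epsilon$. So $V_0(\epsilon)\ge p\,\upsilon(\epsilon)$, which proves the first claim.

Let $\epsilon\ge1$ and $r=e^{-\epsilon/(p+2)}$. The density proportional to $\exp(-\epsilon\lceil(\|w\|_1-r)_+\rceil)$ is admissible. Its second moment is at most
\[
r^2+r^{-p}\sum_{j\ge1}e^{-j\epsilon}(j+1)^{p+2}=O_p(r^2).
\]

Conversely, let $\nu$ be admissible with second moment $R^2/2$. We may assume that $R\le1/(4\sqrt p)$. By Markov's inequality and admissibility, every Euclidean ball of radius $R$ centered at a point $t\in B_1$ has mass at least $e^{-\epsilon}/2$. If also $\|t\|_1\ge1/2$, then $\|w\|\ge1/(4\sqrt p)$ on this ball, and so
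\[
\int_{\|w-t\|\le R}\|w\|^2d\nu(w)\ge\frac{e^{-\epsilon}}{32p}.
\]
Integrate over these $t$. By Fubini's theorem, the left side integrates to $O_p(R^{p+2})$. Hence $R^{p+2}\ge c_pe^{-\epsilon}$ for some $c_p>0$.\qed

\emph{Proof of Proposition~\ref{prop:kink}.}
Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(y)=\max\{-1,\min\{1,8my\}\}$. Then $\psi(y)\ge|y|-1/(16m)$. Put $x:=Ln\theta/\Xi$ and $x_j:=j/(2m)$. Take $\cZ=\{0,\dots,m\}$, $g_1(\theta)=L\theta^2/2$, $g_2(\theta;0)=0$, and
\[
g_2(\theta;j)=\frac{\Xi^2}{Ln}\psi(x-x_j),\qquad j=1,\dots,m.
\]
Dataset $j$ has first record $j$ and all other records $0$. Any two of these $m$ datasets differ in one record. The stated bounds on gradients and curvature follow by differentiation.

In units of $\Xi^2/(Ln^2)$, dataset $j$ has fitness cost $x^2/2+\psi(x-x_j)$. Comparing with the value at $x_j\in[0,1/2]$ shows that its excess fitness is at least $|x-x_j|/2-1/(16m)$. This is at least $1/(16m)$ outside $I_j:=\{|x-x_j|<1/(4m)\}$, and the intervals $I_j$ are disjoint.

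If some dataset has expected excess above $1/(32m)$, we are done, because $m\le2e^{\epsilon/2}$. Otherwise, on dataset $j$ the output lies in $I_j$ with probability at least $1/2$. By privacy, on dataset $1$ it lies in each $I_j$ with probability at least $e^{-\epsilon}/2$. The excess of dataset $1$ on $I_j$ is at least $(j-2)/(4m)$. Since $m\ge5$, its expected excess is at least
\[
\frac{e^{-\epsilon}}2\sum_{j=2}^m\frac{j-2}{4m}\ge\frac{me^{-\epsilon}}{64}\ge\frac{e^{-\epsilon/2}}{64}.
\]
This proves the proposition.\qed

\end{document}
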